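# Optimal Contribution-Based Rewards for Viral Advertising in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Budget allocation for viral advertising usually assumes that the advertiser knows how likely each user is to accept each offer. An alternative is to let users volunteer and to divide the budget according to their contributions. Deterministic rules of this kind cannot guarantee more than half of the optimal spread. We give a randomized rule that guarantees $1-1/e-o(1)$ of it at every Bayes–Nash equilibrium. The rule shows each user one private random number, collects no bids, uses no information about costs, and never exceeds the budget. The guarantee holds for every known monotone submodular diffusion model and for risk-neutral users with arbitrary independent costs, provided that the spread of each single user is small compared with the optimum. The benchmark is the best independent selection of users who are paid exactly their costs. No mechanism has a better constant, even one that knows the cost distributions and takes bids. When the acceptance probabilities are concave in the offer, the optimal constant is $2/3$, and plain proportional sharing attains it.

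**Keywords** social network, viral advertising, reward sharing, price of anarchy, submodular optimization

## 1 Introduction

A viral campaign has two phases. Some users are persuaded to become initial adopters, and the advertisement then travels from them through the network. Zhang et al. [1] modeled the first phase by utility functions: user $i$ accepts an offer $b_i$ with probability $F_i(b_i)$. For known concave functions, they proposed a greedy allocation with ratio $1-1/e-o(1)$.

These functions are rarely known. An auction could elicit the missing information, but Zhang et al. considered bidding too burdensome. They closed their paper by suggesting that users be rewarded in proportion to what they contribute. Such a rule needs neither utility functions nor bids. The advertiser announces how the budget will be split, and each user decides whether to take part.

How much spread does this cost? There are two sources of loss. First, users with low costs are overpaid. This alone limits the ratio to $1-1/e$, even in a network without edges. Second, audiences overlap, and users do not coordinate. Overlap is the source of the familiar factor $1-1/e$ in influence maximization. One might expect the two losses to accumulate. We show that under a suitable rule they do not.

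### 1.1 Our Results

Let $OPT$ be the benchmark defined in Subsection 2.3. It is at least the optimum of [1]. For deterministic costs, it is at least the spread of the best affordable seed set. Let $\Delta$ be the largest spread of a single user. Throughout, the spread is monotone submodular, costs are independent, and users are risk neutral.

- We introduce the rule *TieredShare*. For arbitrary utility functions, each of its Bayes–Nash equilibria has expected spread at least
$$\bigl(1-1/e-2(\Delta/OPT)^{1/3}\bigr)\,OPT$$
(Theorem 3). No mechanism improves the constant (Theorem 1).
- If all costs are below a known small fraction $\lambda$ of the budget, a variant achieves $1-1/e-4\lambda^{1/4}$ with no condition on $\Delta$ (Corollary 1).
- If the same scores are paid as commissions without a budget, the advertiser's profit is at least $1-1/e$ times the spread of any independent selection of users, minus its true cost. This needs no size assumption (Theorem 2).
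- For concave utility functions, plain proportional sharing achieves $\frac23OPT-\frac13\Delta$, and $2/3$ is optimal. It also achieves $4/5$ of the optimum of [1], less $\Delta/5$ (Theorem 4).

### 1.2 Related Work

Kempe et al. [2] proved that the spread is submodular in the Independent Cascade (IC) and Linear Threshold (LT) models. Allocation under known acceptance functions is studied in [1, 3, 4]. Shen et al. [5] study how to compute Shapley attributions of influence.

The closest work is the compensation design of Anagnostides et al. [6], in which agents opt in to a cost-oblivious payment rule. For monotone submodular values and small costs, they obtain $1/2-o(1)$ by paying for marginal contributions. They also show that deterministic cost-oblivious rules cannot beat $1/2$. We pass this barrier by randomizing privately, and reach the optimal constant. Their guarantee also covers coarse correlated equilibria, which we do not treat.

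A second line concerns truthful budget-feasible auctions, introduced by Singer [7]. In large markets, Anari et al. [8] obtained the optimal ratio $1-1/e$ for additive values, and $1/2$ for submodular values. See [9] for further mechanisms and [10] for posted prices under known priors. Truthfulness is a different requirement from ours, and we do not claim a dominant-strategy auction.

Two ingredients of our rule have precedents. On a network without edges, its expected scores are the price lottery of [8], and the hard distribution in Theorem 1(a) is theirs. Exponential weighting of marginal gains appears in non-oblivious local search [11] and in submodular maximization with known linear costs [12, 13]. Gairing [14] used utility design to reach $1-1/e$ in covering games, which have no private costs. Our contribution is a way to combine the lottery and the weighting without loss.

### 1.3 Organization

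Section 2 defines the model. Section 3 proves the upper limits and then presents and analyzes TieredShare. Section 4 treats concave utility functions, and Section 5 concludes.

## 2 System Model

The users are $\mathcal N=\{1,\dots,n\}$, and the budget is $B>0$. We write $\alpha=1-1/e$ and $z^+=\max\{z,0\}$.

### 2.1 Utility Model

User $i$ has a nondecreasing right-continuous utility function $F_i:[0,\infty)\to[0,1]$. We read it as the distribution function of a private cost $c_i\in[0,\infty]$ of being an initial adopter. Thus an offer $b$ is acceptable with probability $F_i(b)$. Step functions represent deterministic costs.

Costs are independent. We write $c_i=Q_i(\xi_i)$, where the $\xi_i$ are independent and uniform on $(0,1)$, and $Q_i(q)=\inf\{b\ge0:F_i(b)\ge q\}$.

### 2.2 Information Diffusion Model

Let $\sigma(S)$ be the expected number of users reached from the initial adopters $S$. We assume only that $\sigma$ is known, monotone and submodular, with $\sigma(\emptyset)=0$. This includes the IC and LT models [2]. Put
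$$\sigma(i\mid S)=\sigma(S\cup\{i\})-\sigma(S\setminus\{i\}),\qquad \Delta=\max_i\sigma(\{i\}).$$
The quantity $\sigma(i\mid S)$ lies in $[0,\Delta]$, is nonincreasing in $S$, and does not depend on whether $i\in S$.

For $x\in[0,1]^n$, let $G(x)=\mathbb E\,\sigma(S)$, where $S$ contains each $i$ independently with probability $x_i$. The following properties are standard.

**Claim 1.** *For sets $S,O$, vectors $x,y\in[0,1]^n$ and $s\in[0,1]$:*

1. $\sum_{i\in S}\sigma(i\mid S)\le\sigma(S)$;
2. $\sigma(O)\le\sigma(S)+\sum_{i\in O\setminus S}\sigma(i\mid S)$;
3. $G(y)\le G(x)+\sum_i(y_i-x_i)^+\,\partial_iG(x)$, *and* $G(sy)\ge sG(y)$.

*Proof.* For the first two parts, add the elements of $S$, respectively $O\setminus S$, one at a time. For the third, $\partial_iG(x)=\mathbb E\,\sigma(i\mid S)$ is nonnegative and nonincreasing in $x$. Hence $G$ is monotone, and concave along nonnegative directions. Apply this from $x$ to the coordinatewise maximum of $x$ and $y$, and from $0$ to $y$. □

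### 2.3 Problem Formulation

A *sharing rule* may first send each user a private signal. The signals are independent of each other and of the costs. Users then decide simultaneously whether to join. Those who join form the set $S$ and receive nonnegative payments totaling at most $B$. The rule is *oblivious* if it depends only on $\sigma$ and $B$.

A user who joins earns the payment minus the cost, and any other user earns zero. A strategy maps a user's cost and signal to a probability of joining. An *equilibrium* means a Bayes–Nash equilibrium: almost surely, a user joins if the conditional expected payment exceeds the cost, and stays out if it is below the cost. We denote the expected spread by $V=\mathbb E\,\sigma(S)$.

Every Bayesian game with finitely many players and actions, independent Euclidean types and bounded measurable payoffs has a mixed equilibrium [15]. Our games therefore have equilibria, since costs above the largest possible payment can be truncated.

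The benchmark selects user $i$ when $\xi_i\le y_i$ and pays exactly $c_i$:
$$OPT=\max\{G(y):y\in[0,1]^n,\ C(y)\le B\},\qquad C(y)=\sum_i\int_0^{y_i}Q_i(q)\,dq .$$
The function $C$ is convex and lower semicontinuous, so the maximum is attained.

The objective of [1] is $f(\boldsymbol b)=G(F_1(b_1),\dots,F_n(b_n))$, subject to $\sum_i b_i\le B$. For $y_i=F_i(b_i)$ we have $C(y)\le\sum_ib_iF_i(b_i)\le B$. Hence $OPT$ is at least that optimum. For deterministic costs, indicator vectors show that $OPT\ge\max\{\sigma(S):\sum_{i\in S}c_i\le B\}$. For random costs, the benchmark does not let the selection of one user depend on the realized costs of others.

The problem is to find an oblivious rule whose worst equilibrium has the largest ratio $V/OPT$.

## 3 Optimal Reward Sharing for Viral Advertising

### 3.1 Upper Limits

The first two limits below apply to any *mechanism*. By this we mean any game that determines adopters and payments, allows each user to abstain, and spends at most $B$ in expectation. It may depend on the $F_i$ and may take bids. Part (a) adapts the bound of [8], and part (c) is the barrier of [6]. We prove both for completeness.

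**Theorem 1.** *Let $\sigma(S)=|S|$, so that $\Delta=1$.*

*(a) There are utility functions and a budget with $OPT=n$ such that every equilibrium of every mechanism has $V\le\alpha n$.*

*(b) The same holds with concave utility functions and the bound $V\le 2n/3$.*

*(c) For odd $n$ and every oblivious sharing rule that sends no signals, there are deterministic costs with $OPT=n$ and an equilibrium with $V=(n-1)/2$.*

*Proof.* In (a) and (b), all users have the same $F$, with an atom at $0$ and a positive density on $(0,\bar c)$. We use Myerson's argument [16].

Fix one user and the equilibrium strategies of the others. Let $u(c)$ be the user's best expected utility at cost $c$, and $a(c)$ the equilibrium probability of adopting. By independence, $u$ is a supremum of affine functions of $c$ with slopes in $[-1,0]$, and $u'(c)=-a(c)$ for almost every $c\in(0,\bar c)$. Since $u\ge0$, we get $u(c)\ge\int_c^{\bar c}a$. The user's expected payment $\pi$ and adoption probability $x$ therefore satisfy
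$$\pi=\mathbb E[c\,a(c)+u(c)]\ge\int_0^{\bar c}a(t)\bigl(tF'(t)+F(t)\bigr)dt,\qquad x\le F(0)+\int_0^{\bar c}a(t)F'(t)\,dt .$$

(a) Take $F(t)=1/(e(1-t))$ on $[0,\alpha]$. The mean cost is $1-2/e$, so $B=(1-2/e)n$ gives $OPT=n$. Here $tF'+F=F'$, so
$$x-\pi\le 1/e. \tag{1}$$
Summing over users gives $V\le B+n/e=\alpha n$.

(b) Take $F(t)=\min\{1,(1+t)/3\}$. The mean cost is $2/3$, so $B=2n/3$ gives $OPT=n$. Now
$$3x-\pi\le1+\int_0^2a(t)\,\frac{2-2t}{3}\,dt\le\frac43 .$$
Hence $3V\le B+4n/3=2n$.

(c) Let $n=2k+1$, and let $p_j(T)$ be the expected payment to $j$ when $T$ joins. Over all pairs with $|T|=k+1$ and $j\in T$, the average of $p_j(T)$ is at most $B/(k+1)$. Thus some $S$ of size $k$ satisfies $\sum_{j\notin S}p_j(S\cup\{j\})\le B$. Give the members of $S$ cost $0$, and each $j\notin S$ cost $p_j(S\cup\{j\})$. Then $S$ is an equilibrium, while all $n$ users are affordable. □

### 3.2 The TieredShare Rule

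**Algorithm.** For $\theta\in[0,1]$, define
$$\beta(\theta)=\frac{1+(e-1)\theta-e^{\theta}}{e}.$$
Convexity of the exponential gives $1+\theta\le e^\theta\le1+(e-1)\theta$. Since $e<3$, it follows that
$$0\le\beta(\theta)\le\frac{(e-2)\theta}{e}\le\frac{\theta}{e},\qquad \beta(0)=\beta(1)=0. \tag{2}$$

> **Algorithm 1.** *TieredShare*
>
> 1. Draw independent uniform *tiers* $\theta_i\in(0,1)$. Show $\theta_i$ to user $i$ only.
> 2. Let the users decide, and let $S$ be the set of those who join.
> 3. Draw *weights* independently. With probability $\theta_i$, set $w_i=\beta(\theta_i)/\theta_i$. Otherwise draw $w_i$ from the density $1/v$ on $[1/e,1]$.
> 4. List $S$ by increasing weight, breaking ties by index. The *contribution* of $i\in S$ is $m_i=\sigma(i\mid\text{the users listed before }i)$.
> 5. Let $W=\sum_{i\in S}w_im_i$. Pay each $i\in S$ the amount $Bw_im_i/W$, or nothing if $W=0$.

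We call $w_im_i$ the *score* of $i$. The order in step 4 credits a shared audience to the participant with the lowest weight. When deciding, a user knows the tier but not the weight.

**Time Complexity.** The rule needs one sort and at most $n$ evaluations of $\sigma$.

**Analysis.** Fix any strategy profile, and let $J_i$ indicate that $i$ joins. For the analysis we draw weights for all users. The tuples $(\xi_i,\theta_i,J_i,w_i)$ are independent across users. Within a tuple, $\theta_i$ is independent of $\xi_i$, and $w_i$ is independent of $(\xi_i,J_i)$ given $\theta_i$.

Let $S_v=\{i\in S:w_i\le v\}$. This set is a prefix of the list, so $\sigma(S_v)=\sum_{i\in S_v}m_i$. Integration gives
$$\sigma(S)-W=\int_0^1\sigma(S_v)\,dv. \tag{3}$$
By (2) and step 3, we also have
$$\mathbb E[(1/e-w_i)^+\mid\theta_i=\theta]=\theta/e-\beta(\theta), \tag{4}$$
$$\Pr[w_i\le v\mid\theta_i=\theta]=H(\theta,v):=1-(1-\theta)\ln(1/v)\qquad(1/e\le v\le1). \tag{5}$$

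We first prove an inequality for a single user. In its application, $g(v)$ is the user's expected marginal spread over $S_v$. Then $P(\theta)$ bounds the expected score from below, and $D(\theta)$ measures the gain in (3) when the user joins.

**Lemma 1.** *Let $g:[0,1]\to[0,\infty)$ be nonincreasing, and let $w$ be the weight of a user with tier $\theta$. Define*
$$L=\int_{1/e}^1g(v)\,dv,\qquad P(\theta)=\mathbb E[\,w\,g(w)\mid\theta\,],$$
$$D(\theta)=\Bigl(\frac\theta e-\beta(\theta)\Bigr)g(1/e)+\int_{1/e}^1H(\theta,v)\,g(v)\,dv .$$
*Then $D\ge0$, and for every $z\ge0$,*
$$\int_0^1\mathbf 1[P(\theta)>z]\,D(\theta)\,d\theta\ \ge\ L-z .$$

*Proof.* Nonnegativity follows from (2) and (5). Since $\beta(\theta)/\theta\le1/e$ and $g$ is nonincreasing,
$$P(\theta)=\beta(\theta)\,g\bigl(\beta(\theta)/\theta\bigr)+(1-\theta)L\ \ge\ p(\theta):=\beta(\theta)\,g(1/e)+(1-\theta)L .$$
The function $p$ is smooth, with $p(0)=L$ and $p(1)=0$. Direct calculation gives
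$$\frac\theta e-\beta(\theta)+\beta'(\theta)=(1-\theta)\Bigl(1-\frac2e\Bigr)=(1-\theta)\int_{1/e}^1\ln\frac1v\,dv .$$
Consequently,
$$D(\theta)+p'(\theta)=(1-\theta)\int_{1/e}^1\bigl(g(1/e)-g(v)\bigr)\ln\frac1v\,dv\ \ge\ 0 .$$

If $z\ge L$, there is nothing to prove. Otherwise let $\tau$ be the first point with $p(\tau)=z$. On $(0,\tau)$ we have $P\ge p>z$. The integral in the statement is therefore at least
$$\int_0^\tau D(\theta)\,d\theta\ \ge\ p(0)-p(\tau)=L-z.\qquad\square$$

The next lemma sums this inequality over the network. The events $A_i$ will later exclude outcomes in which $W$ is unusually large.

**Lemma 2.** *For each $i$, let $A_i$ be an event determined by the tuples of the other users, and let $A=\bigcap_iA_i$. Put*
$$g_i(v)=\mathbb E[\sigma(i\mid S_v)\mathbf 1_{A_i}],\qquad P_i(\theta)=\mathbb E[w_i\,g_i(w_i)\mid\theta_i=\theta].$$
*Let $\eta>0$, and suppose that almost surely each user $i$ joins whenever $P_i(\theta_i)>\eta c_i$. Then for every $y\in[0,1]^n$, with $O=\{i:\xi_i\le y_i\}$,*
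$$V-\mathbb EW\ \ge\ \alpha\,\mathbb E[\sigma(O)\mathbf 1_A]-\eta\,C(y).$$

*Proof.* We may assume $C(y)<\infty$. Each $g_i$ is nonnegative and nonincreasing. Let $L_i$ and $D_i$ be the corresponding quantities of Lemma 1. The variable $\sigma(i\mid S_v)\mathbf 1_{A_i}$ is independent of the tuple of user $i$. We use this to bound the two parts of (3).

*Low weights.* For $v\le1/e$, Claim 1(1) and $S_v\subseteq S_{1/e}$ give
$$\sigma(S_v)\ge\sum_{i\in O\cap S_v}\sigma(i\mid S_{1/e})\mathbf 1_{A_i}.$$
Take expectations, integrate over $v$, and use (4):
$$\int_0^{1/e}\mathbb E\,\sigma(S_v)\,dv\ \ge\ \sum_i g_i(1/e)\,\mathbb E\Bigl[\mathbf 1_{i\in O}\,J_i\Bigl(\frac{\theta_i}e-\beta(\theta_i)\Bigr)\Bigr]. \tag{6}$$

*High weights.* For $v\ge1/e$, Claim 1(2) gives
$$\sigma(S_v)\ge\sigma(O)\mathbf 1_A-\sum_{i\in O\setminus S_v}\sigma(i\mid S_v)\mathbf 1_{A_i}.$$
Indeed, all the indicators equal one on $A$, and the right side is nonpositive outside $A$. By (5),
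$$\int_{1/e}^1\mathbb E\,\sigma(S_v)\,dv\ \ge\ \alpha\,\mathbb E[\sigma(O)\mathbf 1_A]-\sum_i\int_{1/e}^1g_i(v)\,\mathbb E\bigl[\mathbf 1_{i\in O}\bigl(1-J_iH(\theta_i,v)\bigr)\bigr]dv. \tag{7}$$

Adding (6) and (7) and using (3), we obtain
$$V-\mathbb EW\ \ge\ \alpha\,\mathbb E[\sigma(O)\mathbf 1_A]+\sum_i\mathbb E\bigl[\mathbf 1_{i\in O}\bigl(J_iD_i(\theta_i)-L_i\bigr)\bigr].$$
Condition on $\xi_i$. This fixes $c_i$ and whether $i\in O$, and leaves $\theta_i$ uniform. By hypothesis, $J_i\ge\mathbf 1[P_i(\theta_i)>\eta c_i]$. Lemma 1 therefore gives
$$\mathbb E[J_iD_i(\theta_i)\mid\xi_i]-L_i\ge-\eta c_i .$$
Finally, $\sum_i\mathbb E[\mathbf 1_{i\in O}\,c_i]=C(y)$. □

As a first consequence, suppose that each reached user is worth one unit of money and that there is no budget.

**Theorem 2.** *Replace step 5 by paying each participant the score $w_im_i$. At every equilibrium, the advertiser's expected profit satisfies*
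$$\mathbb E[\sigma(S)-W]\ \ge\ (1-1/e)\,G(y)-C(y)\qquad\text{for all }y\in[0,1]^n .$$
*No mechanism achieves this with a larger coefficient of $G(y)$.*

*Proof.* Let every $A_i$ be the sure event. If $i$ joins, its predecessors lie in $S_{w_i}$, so $m_i\ge\sigma(i\mid S_{w_i})$. Its conditional expected payment is thus at least $P_i(\theta_i)$, and Lemma 2 applies with $\eta=1$.

Inequality (1) did not use the budget. In that instance it bounds every profit by $n/e$, which equals $\alpha G(y)-C(y)$ at $y=(1,\dots,1)$. □

The guarantee has the same form as those of the algorithms in [12, 13], which are given all costs and pay exactly those costs.

### 3.3 How to Meet the Budget

Under step 5, a unit of score earns $B/W$. This rate is random and is correlated with a user's own contribution. We control it by the Efron–Stein inequality [17]: if a bounded $Z$ is a function of independent variables, and $Z_i$ is a bounded function of all but the $i$th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

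Let $W_{-i}$ be the total score that Algorithm 1 computes for $S\setminus\{i\}$ with the same weights.

**Lemma 3.** *For every set of participants and all weights, $|W-W_{-i}|\le\Delta$. Moreover, $\operatorname{Var}W\le\Delta V$, and the set $O$ of Lemma 2 satisfies $\operatorname{Var}\sigma(O)\le\Delta G(y)$.*

*Proof.* If $i\notin S$, then $W=W_{-i}$. If $i\in S$, apply (3) to $S$ and to $S\setminus\{i\}$:
$$W-W_{-i}=\sigma(i\mid S)-\int_{w_i}^1\sigma(i\mid S_v)\,dv .$$
Every set on the right contains the predecessors of $i$, so both terms lie in $[0,m_i]$. Hence $|W-W_{-i}|\le m_i\le\Delta$, and
$$\sum_i(W-W_{-i})^2\le\Delta\sum_{i\in S}m_i=\Delta\,\sigma(S).$$
Similarly, $\sum_{i\in O}\sigma(i\mid O)^2\le\Delta\,\sigma(O)$ by Claim 1(1). The Efron–Stein inequality gives both variance bounds. □

**Theorem 3.** *For every monotone submodular $\sigma$ with $\sigma(\emptyset)=0$ and all independent costs, TieredShare spends at most $B$, and every equilibrium satisfies*
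$$V\ \ge\ (1-1/e)\,OPT-2\,\Delta^{1/3}\,OPT^{2/3}.$$

*Proof.* The budget bound is immediate, and the case $OPT=0$ is trivial. Scaling $\sigma$ does not change the payments, so assume $OPT=1$. Let $y$ attain $OPT$, and put $d=\Delta^{1/3}>0$. Since $\alpha<2/3$, we may assume $d\le1/3$ and $V\le2/3$. Define
$$M=\mathbb EW+d+2\Delta,\qquad A_i=\{W_{-i}\le M-\Delta\}.$$
The event $A_i$ depends only on the other users.

Suppose that $A_i$ occurs and $i$ joins. By Lemma 3 the total score is then at most $M$, so $i$ receives at least
$$\frac BM\,w_im_i\ \ge\ \frac BM\,w_i\,\sigma(i\mid S_{w_i}).$$
Given its cost and tier, $i$ therefore expects at least $(B/M)P_i(\theta_i)$ from joining. At an equilibrium, the hypothesis of Lemma 2 holds with $\eta=M/B$. Since $C(y)\le B$,
$$V\ \ge\ \mathbb EW+\alpha\,\mathbb E[\sigma(O)\mathbf 1_A]-M=\alpha\,\mathbb E[\sigma(O)\mathbf 1_A]-d-2d^3. \tag{8}$$

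By Lemma 3, the inequality $W\le\mathbb EW+d$ implies every $A_i$. Chebyshev's inequality gives
$$\Pr[A^c]\le\Delta V/d^2\le2d/3 .$$
Since $\mathbb E\,\sigma(O)=1$, the Cauchy–Schwarz inequality and Lemma 3 give
$$\mathbb E[\sigma(O)\mathbf 1_{A^c}]\le\Pr[A^c]+\sqrt{\Delta\Pr[A^c]}\le\frac{2d}3+d^2\le d .$$
Substituting in (8),
$$V\ge\alpha(1-d)-d-2d^3\ge\alpha-\Bigl(\frac23+1+\frac29\Bigr)d\ge\alpha-2d.\qquad\square$$

The instances of Theorem 1(a) have $\Delta/OPT=1/n$. Hence $1-1/e$ is exactly the best possible ratio as $\Delta/OPT\to0$.

### 3.4 Extensions

In a highly contagious network, one user may reach a constant fraction of the optimum. We can then use the small-cost assumption of [6] instead.

**Corollary 1.** *Let $0<\lambda<1/16$. There is a sharing rule, depending only on $\sigma$, $B$ and $\lambda$, with the following property. If all costs are almost surely below $\lambda B$, every equilibrium has $V\ge(1-1/e-4\lambda^{1/4})\,OPT$.*

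*Proof.* Let $k=\lceil\lambda^{-3/4}\rceil$, so that $k\lambda\le2\lambda^{1/4}<1$. If $n\le k$, offer everyone $\lambda B$, and all users join.

Otherwise choose a set $K$ of $k$ users greedily by marginal spread. Offer each of them $\lambda B$, which they accept. Run TieredShare on the other users, with budget $(1-k\lambda)B$ and spread $\sigma'(S)=\sigma(S\cup K)-\sigma(K)$. Primes refer to this instance.

The set $K$ is affordable, so $\sigma(K)\le OPT$. Every greedy increment is at least $\Delta'$, so $\Delta'\le OPT/k$. Also $OPT'\le OPT$, because $\sigma'\le\sigma$. Restrict an optimal $y$ to $\mathcal N\setminus K$ and multiply it by $1-k\lambda$. Convexity of $C$ and Claim 1(3) give
$$OPT'\ge(1-k\lambda)\bigl(OPT-\sigma(K)\bigr).$$
By Theorem 3,
$$V\ge\sigma(K)+\alpha\,OPT'-2k^{-1/3}OPT\ge\bigl(\alpha-k\lambda-2k^{-1/3}\bigr)OPT\ge(\alpha-4\lambda^{1/4})\,OPT.\qquad\square$$

**Remark.** In the IC and LT models, the advertiser need not evaluate $\sigma$ exactly. It can announce the average $\hat\sigma$ over $\lceil n^3/\varepsilon^2\rceil$ sampled live-edge graphs, which is again monotone submodular. By Hoeffding's inequality, with probability at least $1-2^{n+1}e^{-2n}$ every nonempty $S$ has $|\hat\sigma(S)-\sigma(S)|\le\varepsilon\le\varepsilon\sigma(S)$. On this event the ratios change by $O(\varepsilon)$, and the payments are computed in polynomial time.

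## 4 Concave Utility Functions

We now return to the concavity assumption of [1], under which no lottery is needed. The rule *PlainShare* lists the participants in any fixed order and pays $i$ the amount $Bm_i/\sigma(S)$. It is Algorithm 1 with no tiers and all weights equal to one.

**Theorem 4.** *If all $F_i$ are concave, every equilibrium of PlainShare satisfies*
$$V\ge\frac23\,OPT-\frac\Delta3 .$$
*It also satisfies $V\ge\frac45f(\boldsymbol b)-\frac\Delta5$ for all offers $\boldsymbol b$ with $\sum_ib_iF_i(b_i)\le B$.*

*Proof.* Assume $\Delta>0$. Let $x_i$ be the probability that $i$ joins, and let $\pi_i$ be its expected payment on joining. Put $h_i=\partial_iG(x)$.

Harris's inequality [17] states that two nonincreasing functions of independent variables are nonnegatively correlated. Together with Jensen's inequality, it gives
$$\pi_i\ \ge\ B\,\mathbb E\Bigl[\frac{\sigma(i\mid S)}{\sigma(S\setminus\{i\})+\Delta}\Bigr]\ \ge\ \frac{B\,h_i}{V+\Delta}.$$
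By Claim 1(3), every $y$ satisfies
$$G(y)\le V+\frac{V+\Delta}{B}\sum_i\pi_i\,(y_i-x_i)^+. \tag{9}$$

Let $C(y)<\infty$, and consider a user with $\pi_i>0$ and $y_i>x_i$. A concave $F_i$ is continuous at $\pi_i$, so $x_i=F_i(\pi_i)$. Take a supporting line at this point:
$$F_i(t)\le q+\kappa t\quad(t\ge0),\qquad x_i=q+\kappa\pi_i .$$
Here $q\ge F_i(0)\ge0$. Also $\kappa>0$, since otherwise $Q_i$ would be infinite on $(x_i,y_i)$. The line gives $Q_i(s)\ge(s-q)^+/\kappa$. Moreover,
$$(y_i-q)^2=\bigl(\kappa\pi_i+(y_i-x_i)\bigr)^2\ge4\kappa\pi_i(y_i-x_i). \tag{10}$$
Therefore
$$\int_0^{y_i}Q_i(s)\,ds\ge\frac{(y_i-q)^2}{2\kappa}\ge2\pi_i(y_i-x_i).$$
For an optimal $y$, the sum in (9) is thus at most $B/2$. This gives $OPT\le V+(V+\Delta)/2$, which is the first bound.

For the second, take $y_i=F_i(b_i)$. The supporting line gives $b_i\ge(y_i-q)/\kappa$. By (10),
$$b_iy_i\ge(y_i-q)^2/\kappa\ge4\pi_i(y_i-x_i).$$
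The sum in (9) is now at most $B/4$, so $f(\boldsymbol b)\le V+(V+\Delta)/4$. □

Theorem 1(b) shows that $2/3$ is optimal among all mechanisms. The second bound covers every allocation that is feasible in [1]. Its constant can exceed $1-1/e$ without conflicting with the hardness of that allocation problem, because a sharing rule spends money only on users who join.

## 5 Conclusions

We determined how much spread contribution-based rewards can guarantee when costs are independent and no single user dominates. The optimal fraction is $1-1/e$ for arbitrary utility functions and $2/3$ for concave ones. Both are attained without bids or knowledge of the utility functions. Both are already tight on a network without edges, so overlapping audiences cause no additional worst-case loss.

The analysis of TieredShare needs the tiers to remain private and the users to reach a Bayes–Nash equilibrium. We have not shown that such an equilibrium can be found efficiently. We leave open whether $1-1/e$ can be guaranteed with public randomness alone, or for all outcomes of no-regret learning.
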